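# Auditing Exact Answers to Adaptive Boolean Queries with Conditional Rademacher Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who sees the exact empirical means of $k\le m$ adaptively chosen Boolean queries on $m$ samples can overfit by about $\sqrt{k/m}$. De Stefani and Upfal proposed to control this error by inspecting only the values of the queries on the sample, with no noise and no withheld data. Their rule is not valid for adaptive queries. We determine what rules of this kind can achieve.

We prove that, against every analyst, the error of the $k$-th query is with high probability $\tilde O(\sqrt k\,R+k/m+1/\sqrt m)$. Here $R$ is a *conditional Rademacher average* computed from the sample. It measures how well the correlation of the query with random signs can be predicted from the correlations of the earlier queries. Thus overfitting much larger than $k/m+1/\sqrt m$ leaves evidence in the sample itself. For each upper bound on $R$, the guarantee is minimax optimal among such rules, up to logarithmic factors.

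Our procedure takes time $m^{O(k)}$. Under the Learning with Errors assumption, and for $k\ge m^{\Omega(1)}$, we show that no polynomial-time rule of this kind improves on $\sqrt{k/m}$ by more than logarithmic factors, even when the query values are independent fair bits.

## I. Introduction

Holdout data are commonly reused in the simplest possible way. Each model is scored on the whole holdout, the exact score is reported, and the next model is chosen in light of it. After $k$ such Boolean queries on $m$ observations, a union bound over all possible sequences of scores bounds the error by $\tilde O(\sqrt{k/m})$ [3]. Some analysts do overfit by this much, while others hardly overfit at all.

The owner of the holdout has a *table* recording the value of every query on every observation. She knows neither the data distribution nor the analyst's strategy. Can she use the table to certify a smaller error?

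De Stefani and Upfal [1] raised this possibility. Their procedure, RadaBound, returns exact answers and halts when the estimated Rademacher complexity of the queries asked so far becomes large. As we explain in Section II, a standard attack defeats this rule. The attack leaves open whether some other function of the table would work, or whether an analyst can always disguise overfitting as harmless reuse.

**Our Results:** We answer this question for exact answers to $k\le m$ Boolean queries. An *auditor* is a rule that maps the table to confidence intervals. The notation $\tilde O$ hides powers of $\ln(m/\delta)$, where $\delta$ is the failure probability.

1. *A symmetrization inequality that holds under adaptivity* (Theorem 1). For every distribution and every analyst, the error of the $t$-th query $f_t$ is, with probability at least $1-\delta$,
$$\tilde O\Big(\sqrt t\,R_t(f_t)+\frac tm+\frac1{\sqrt m}\Big),$$
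where $R_t$ is a seminorm determined by the table. The same inequality covers linear combinations of the queries.

2. *A valid auditor that beats the worst-case rate* (Theorems 2 and 3). Our auditor, CondBound, is valid against all analysts. It certifies error $\tilde O(1/\sqrt m+k/m)$ for independent features, for a model of adaptive search by random mutation, and for a model of classifiers with shared hard examples. On these workloads, for tolerance $\epsilon$ above $1/\sqrt m$ by a polylogarithmic factor, it permits $\tilde\Omega(\epsilon m)$ queries. A rule that ignores the table permits $O(\epsilon^2m)$.

3. *Optimality* (Theorem 4). Each of the three terms is necessary for every auditor, up to logarithmic factors. This is a minimax statement for each upper bound on $R_t$. We do not claim optimality on every individual table.

4. *A computational barrier* (Theorem 5). Assume that Learning with Errors (LWE) is hard and that $k\ge m^{\Omega(1)}$. On a table of independent fair bits, every valid polynomial-time auditor needs width $\tilde\Omega(\sqrt{k/m})$. CondBound attains $\tilde O(1/\sqrt m+k/m)$ on the same table.

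CondBound takes time $m^{O(k)}$ and has large constants. It establishes what is statistically possible and is not intended as a practical tool.

**Related Work:** Noise addition allows about $m^2$ adaptive queries at constant accuracy [2], [4], which is optimal in general [5], [6]. Deterministic mechanisms can be made to fail after $\tilde O(m)$ queries [7]. These are worst-case results.

Thresholdout [3] and the Guess and Check method of Rogers et al. [8] give guarantees that improve when the analyst is benign. On benign workloads they can be stronger than ours. However, both need data whose exact scores are kept from the analyst, so they do not apply once scores on all the data have been released.

Mania et al. [9] sharpen the union bound when the models that the analyst could submit are similar, and Zrnic and Hardt [10] restrict the analyst's dynamics. The validity of our intervals needs no such hypothesis. Gastpar et al. [11] and Feldman et al. [12] study estimating the error of a data-dependent choice from the same sample when the selection rule is known. Our auditor does not know that rule.

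The closest idea to our proof is due to Shenfeld and Ligett [13]. Building on the posterior viewpoint of [14], they express the harm of adaptivity as a covariance between the new query and a Bayes factor. That covariance depends on the unknown distribution, and they control it by adding noise. We show that a related covariance can be bounded from the sample alone.

Entropy arguments [15], [16], [17] bound the effect of $I$ nats of information by order $\sqrt{I/m}$. Classical conditional limit theorems reach order $1/m$ in fixed dimension under regularity conditions [18]. Our Lemma 4 isolates an observable first-order term and leaves a remainder of order $I/m$ plus sampling error, without smoothness or aperiodicity conditions.

The attack in Theorem 5 uses Regev's encryption scheme [19] in its packed form [20]. It is similar in spirit to undetectable backdoors [21].

**Paper organization:** Section II defines the problem. Section III proves the main inequality, and Section IV turns it into an auditor. Section V analyzes the power of this auditor. Section VI proves the two lower bounds.

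## II. The Auditing Problem

The holdout $\bar x=(x_1,\dots,x_m)$ consists of independent observations from a distribution $\mathcal D$. Throughout, $m\ge9$, $k\le m$, $\delta\in(0,1)$, and
$$L=\ln(4m^2/\delta).$$
In particular, $L\ge4$ and $L\ge\ln(m+1)$. For a function $h$, write
$$\tilde{\mathrm E}[h]=\frac1m\sum_{i=1}^m h(x_i),\qquad \Delta(h)=\tilde{\mathrm E}[h]-\mathrm E_{\mathcal D}[h].$$

**The process:** At step $t=1,\dots,k$ the analyst submits a function $f_t$ with values in $\{0,1\}$ and receives $\tilde{\mathrm E}[f_t]$. The analyst may be randomized, may be computationally unbounded, and may know $\mathcal D$. Its only access to $\bar x$ is through the answers.

The *table* at step $t$ is the matrix $(f_j(x_i))_{i\le m,\,j\le t}$. An *auditor* is a possibly randomized rule that maps this table to an interval $J_t$. It is *$\delta$-valid* if, for every distribution and every analyst,
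$$\Pr\big(\mathrm E_{\mathcal D}[f_t]\in J_t\text{ for all }t\le k\big)\ge1-\delta .$$
A stopping rule such as RadaBound is a special case. It outputs $\tilde{\mathrm E}[f_t]\pm\epsilon$ until it halts, and $[0,1]$ afterwards.

**Why Rademacher complexity is not enough:** Let $\mathcal D$ be uniform on $m-1$ points. The analyst asks for the indicator of each point, and then for the indicator of the set of points that received answer $0$. The last query has empirical mean $0$, while its true mean tends to $1/e$ in probability.

By Massart's finite class lemma, these $m$ functions and their negations have empirical Rademacher complexity at most $\sqrt{2\ln(2m)/m}$. So for $\epsilon=1/4$ and fixed $\delta$, RadaBound answers every query with probability tending to one. Hence [1, Theorem 7] fails as a bound on the probability of a wrong answer. Its proof applies a bound for a fixed class to a class that depends on the sample.

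In this attack, the earlier answers determine the last answer, and they would also do so on any subsample. We next define a quantity that measures this kind of dependence.

## III. Bounding $\Delta$ Using Conditional Rademacher Averages

We identify a function $h$ with its vector of values on the sample, and write $h^\circ=h-\tilde{\mathrm E}[h]$. Let $r_0=\lceil m/4\rceil$ and $r_1=\lfloor3m/4\rfloor$. Then $r_1-r_0\ge m/3$.

**Definition 1.** Draw $r$ uniformly from $\{r_0,\dots,r_1\}$. Then draw $\sigma$ uniformly from the vectors in $\{-1,1\}^m$ with exactly $r$ positive entries. Put
$$Y_t=\big(r,\langle\sigma,f_1\rangle,\dots,\langle\sigma,f_{t-1}\rangle\big).$$
The *conditional Rademacher average* of $h\in\mathbb R^m$ at step $t$ is
$$R_t(h)=\frac1m\Big(\mathrm E\Big[\big(\mathrm E[\langle\sigma,h^\circ\rangle\mid Y_t]\big)^2\Big]\Big)^{1/2}.$$
The table is held fixed in both expectations.

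The map $R_t$ is a seminorm that vanishes on constants, and $R_1=0$. Since $\mathrm E[\langle\sigma,h^\circ\rangle^2\mid r]=\frac{4r(m-r)}{m(m-1)}\|h^\circ\|_2^2$, Jensen's inequality gives
$$R_t(h)\le\frac{\|h^\circ\|_2}{\sqrt{m(m-1)}}.\tag{1}$$

**Theorem 1.** *Let*
$$\kappa_t=74L\sqrt t,\qquad \eta_t=24\sqrt{L/m}+12\,tL/m .$$
*For every distribution and every analyst asking $k\le m$ Boolean queries, the following holds with probability at least $1-\delta$. For all $t\le k$ and all $\beta\in\mathbb R^t$, the function $h=\sum_{j\le t}\beta_jf_j$ satisfies*
$$|\Delta(h)|\le\kappa_tR_t(h)+\eta_t\|\beta\|_1 .$$

The proof conditions on the answers and reveals the observations one at a time. Up to small terms, the error of a query equals its correlation with the successive log-likelihood ratios. After averaging over the order of the sample, this correlation becomes a covariance with a function of $Y_t$. Such a covariance is controlled by $R_t$.

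We use the spectral gap of the Bernoulli–Laplace chain in the following form.

**Lemma 1** ([22]). *Let $0<r<m$ and let $B$ be a uniform $r$-subset of $[m]$. Obtain $B'$ by exchanging a uniform element of $B$ with a uniform element of its complement. For every real function $\Phi$,*
$$\mathrm{Var}[\Phi(B)]\le\frac{r(m-r)}{2m}\,\mathrm E\big[(\Phi(B)-\Phi(B'))^2\big].$$

### A. Fixed queries conditioned on their answers

In this subsection, $\mathcal D$ is uniform on $m^2$ points and the Boolean functions $f_1,\dots,f_t$ are fixed. Let
$$F=(f_1,\dots,f_{t-1}),\qquad T_r=\sum_{i\le r}F(x_i),\qquad P_r(u)=\Pr(T_r=u).$$
Fix $\tau$ with $P_m(\tau)=e^{-I}>0$, and let $Q$ be the law of $\bar x$ conditioned on $T_m=\tau$. This law is exchangeable.

For $1\le r\le m$, define
$$y_r=\ln P_{r-1}(T_{r-1})-\ln P_r(T_r).$$
The sum telescopes:
$$\sum_{r=1}^m y_r=I.\tag{2}$$
Under $Q$, the observations $x_{r+1},\dots,x_m$ determine $T_r$. Given them, $x_r$ has density
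$$g_r(x)=\frac{P_{r-1}(T_r-F(x))}{P_r(T_r)}$$
with respect to $\mathcal D$, and $y_r=\ln g_r(x_r)$. Every density with respect to $\mathcal D$ is at most $m^2$, so $y_r\le L$.

**Lemma 2.** *Let $X$ have density $g$ with respect to $\mathcal D$, and let $y=\ln g(X)$.*

*(a) If $|\varphi|\le1$, $\mathrm E_{\mathcal D}[\varphi]=0$ and $0\le\lambda\le1/2$, then*
$$\mathrm E\exp\big(\lambda[\varphi(X)-(1+\varphi(X))y]\big)\le e^{4\lambda^2}.$$

*(b) $\mathrm E[e^{-y}]\le1$ and $\mathrm E[e^{-y/2}\cosh(y/2)]\le1$.*

*(c) $\mathrm E[y^2\mathbf 1\{y<-2L\}]\le4L^2e^{-2L}$.*

*Proof.* For (a), put $\alpha=\lambda(1+\varphi)$, which takes values in $[0,1]$. The expectation equals
$$e^{-\lambda}\,\mathrm E_{\mathcal D}\big[\mathbf 1\{g>0\}\,e^\alpha g^{1-\alpha}\big].$$
The weighted AM–GM inequality gives $g^{1-\alpha}\le(1-\alpha)g+\alpha$. Also $e^\alpha(1-\alpha)\le1$ and $\alpha e^\alpha\le\alpha+2\alpha^2$. Since $\mathrm E_{\mathcal D}[\alpha]=\lambda$ and $\mathrm E_{\mathcal D}[\alpha^2]\le2\lambda^2$, the expectation is at most
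$$e^{-\lambda}(1+\lambda+4\lambda^2)\le e^{4\lambda^2}.$$

For (b), note that $\mathrm E[e^{-y}]=\mathcal D(g>0)$ and $e^{-y/2}\cosh(y/2)=(1+e^{-y})/2$.

For (c), the expectation is $\mathrm E_{\mathcal D}[g\ln^2g\cdot\mathbf 1\{0<g<e^{-2L}\}]$, and $g\ln^2g$ is increasing on $(0,e^{-2}]$. ∎

**Averaging over the order of the sample:** For a fixed sample, let $\mathrm E_\pi$ denote the average over its $m!$ reorderings, with the $y_r$ recomputed for each order. Define
$$A(h)=\mathrm E_\pi\sum_{r=r_0+1}^{r_1}h^\circ(x_r)\,y_r,\qquad V=\mathrm E_\pi\sum_{r=1}^m y_r^2 .$$
The linear functional $A$ depends on $\mathcal D$, so the auditor cannot compute it. The next lemma bounds it in terms of $R_t$.

**Lemma 3.** *For every sample with $T_m=\tau$ and every $h$,*
$$|A(h)|\le m\,R_t(h)\sqrt{8V}.$$

*Proof.* Let $B_r$ be the set of indices placed in the first $r$ positions by the random order. For $B\subseteq[m]$, put
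$$H(B)=\sum_{i\in B}h^\circ(x_i),\qquad \Phi(B)=\ln P_{|B|}\Big(\sum_{i\in B}F(x_i)\Big).$$
Then $y_r=\Phi(B_{r-1})-\Phi(B_r)$. Let $c_r=\mathrm E_\pi[H(B_r)\Phi(B_r)]$.

Given $B_r$, the index in position $r$ is uniform in $B_r$. Given $B_{r-1}$, it is uniform in the complement of $B_{r-1}$, on which $h^\circ$ sums to $-H(B_{r-1})$. Therefore
$$\mathrm E_\pi[h^\circ(x_r)y_r]=-\frac{c_{r-1}}{m-r+1}-\frac{c_r}{r}.$$
Both denominators are at least $m/4$ when $r_0<r\le r_1$. Hence
$$|A(h)|\le\frac8m\sum_{r=r_0}^{r_1}|c_r|.\tag{3}$$

Identify $B_r$ with the sign vector $\sigma$ that is positive on it. Then $\langle\sigma,h^\circ\rangle=2H(B_r)$. Moreover, $\Phi(B_r)$ is a function of $Y_t$, because
$$\sum_{i\in B_r}F(x_i)=\frac12\Big(\tau+\sum_i\sigma_iF(x_i)\Big).$$
Put $s_r^2=\mathrm E_\pi[(\mathrm E_\pi[H(B_r)\mid Y_t])^2]$. Since $H(B_r)$ has mean zero, the Cauchy–Schwarz inequality and Definition 1 give
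$$|c_r|\le s_r\sqrt{\mathrm{Var}[\Phi(B_r)]},\qquad \sum_{r=r_0}^{r_1}s_r^2\le\frac{m^3R_t(h)^2}{4}.$$

In Lemma 1, each of the pairs $(B\cap B',B)$ and $(B\cap B',B')$ is distributed as $(B_{r-1},B_r)$. Thus $\mathrm E[(\Phi(B)-\Phi(B'))^2]\le4\,\mathrm E_\pi[y_r^2]$, and
$$\mathrm{Var}[\Phi(B_r)]\le\frac m2\,\mathrm E_\pi[y_r^2].$$
Applying Cauchy–Schwarz to the sum in (3) now yields
$$|A(h)|\le\frac8m\sqrt{\frac{m^3R_t(h)^2}4\cdot\frac{mV}2}=m\,R_t(h)\sqrt{8V}.\qquad∎$$

**Lemma 4.** *Suppose $I\le tL\le m/12$. With $Q$-probability at least $1-(2t+3)e^{-L}$, every $h=\sum_{j\le t}\beta_jf_j$ satisfies*
$$|\Delta(h)|\le\kappa_tR_t(h)+\big(24\sqrt{L/m}+6I/m\big)\|\beta\|_1 .$$

*Proof.* Let $\varphi_j=f_j-\mathrm E_{\mathcal D}[f_j]$, and define
$$M_j=\sum_{r=r_0+1}^{r_1}\varphi_j(x_r)(1-y_r),\qquad Z=\sum_{r=r_0+1}^{r_1}y_r,$$
$$K=\sum_{r=1}^m\ln\cosh(y_r/2),\qquad U=\sum_{r=1}^m y_r^2\,\mathbf 1\{y_r<-2L\}.$$

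Reveal $x_m,x_{m-1},\dots,x_1$ in this order and apply Lemma 2 conditionally at each step.

- Use part (a) with $\varphi=\pm\varphi_j$ for $r_0<r\le r_1$, and with $\varphi=0$ otherwise. By (2), $\mathrm E_Q[e^{\pm\lambda M_j}]\le e^{\lambda I+4\lambda^2m}$.
- Use the first bound of part (b) at the steps outside $(r_0,r_1]$. By (2), $\mathrm E_Q[e^{Z}]\le e^I$.
- Use the second bound of part (b) at all steps. By (2), $\mathrm E_Q[e^K]\le e^{I/2}$.
- Part (c) gives $\mathrm E_Q[U]\le4mL^2e^{-2L}\le4L^2e^{-L}$.

By exchangeability and Jensen's inequality, these bounds remain true when $M_j,Z,K,U$ are replaced by their $\mathrm E_\pi$-averages. Take $\lambda=\frac12\sqrt{L/m}\le\frac12$. By Markov's inequality, outside an event of probability $(2t+3)e^{-L}$,
$$|\mathrm E_\pi M_j|\le I+4\sqrt{mL}\quad\text{for all }j\le t,\tag{4}$$
$$\mathrm E_\pi Z\le I+L,\qquad \mathrm E_\pi K\le I/2+L,\qquad \mathrm E_\pi U\le4L^2.\tag{5}$$
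Assume (4) and (5) from now on.

We first bound $V$. For $u\ge0$ we have $\tanh u\ge u/(1+u)$, and integrating gives $\ln\cosh u\ge u^2/(2+2u)$. So for $|y|\le2L$,
$$y^2\le(8+4|y|)\ln\cosh(y/2)\le10L\ln\cosh(y/2).$$
Since $y_r\le L$ always, (5) implies
$$V\le10L(I/2+L)+4L^2\le19\,tL^2 .\tag{6}$$

Next, put $W=r_1-r_0-\mathrm E_\pi Z$. By (5), $W\ge m/3-2tL\ge m/6$. We have $\mathrm E_\pi[\varphi_j(x_r)]=\Delta(f_j)$ and $\varphi_j=f_j^\circ+\Delta(f_j)$, so
$$\mathrm E_\pi M_j=W\Delta(f_j)-A(f_j).$$
By linearity and (4),
$$W|\Delta(h)|\le|A(h)|+\big(I+4\sqrt{mL}\big)\|\beta\|_1 .$$
Divide by $W$ and apply Lemma 3 with (6). The claim follows because $6\sqrt{8\cdot19}<74$. ∎

### B. Adaptive queries and arbitrary distributions

*Proof of Theorem 1.* By conditioning on its random bits, we may assume that the analyst is deterministic. It then has at most $(m+1)^{t-1}$ possible $t$-th queries. If $tL>m/12$, then $\eta_t>1$ and the claim at step $t$ is trivial. We consider only the other steps.

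Run the analyst in an auxiliary experiment. Draw a pool $z_1,\dots,z_{m^2}$ independently from $\mathcal D$. Then form the sample by drawing $m$ independent uniform indices into the pool. There are three kinds of failure at step $t$.

First, some possible $t$-th query may have a pool average that differs from its expectation under $\mathcal D$ by more than $tL/m$. By Hoeffding's inequality, this has probability at most
$$2(m+1)^{t-1}e^{-2t^2L^2}\le e^{-L}.$$

Now condition on the pool, and regard the queries as functions of the index. A sequence of $t-1$ answers determines $f_1,\dots,f_t$. By induction on the steps, this sequence occurs exactly when $\sum_iF(x_i)=\tau$, where $F=(f_1,\dots,f_{t-1})$ and $\tau/m$ lists the answers. Conditioning on the answers therefore gives the law $Q$ of Section III-A.

Second, the observed sequence of answers may have probability less than $e^{-tL}$. All such sequences together have probability at most $(m+1)^{t-1}e^{-tL}\le e^{-L}$.

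Third, for any other sequence Lemma 4 applies, and its conclusion may fail. This has probability at most $(2t+3)e^{-L}$.

Suppose that none of these failures occurs at any step. Then Lemma 4 bounds the difference between the sample average and the pool average of $h$. Passing from the pool to $\mathcal D$ adds at most $\|\beta\|_1tL/m$, so the inequality of the theorem holds. The total failure probability in the auxiliary experiment is at most
$$\sum_{t\le k}(2t+5)e^{-L}=k(k+6)e^{-L}\le2m^2e^{-L}=\delta/2 .$$

Finally, the $m$ indices are distinct with probability at least $1/2$. Conditioned on this event, the sample has law $\mathcal D^m$. Whether the inequality of the theorem holds depends only on the sample, so its failure probability under $\mathcal D^m$ is at most $\delta$. ∎

## IV. The CondBound Algorithm

A query may be predictable for harmless reasons. For example, it may nearly repeat an earlier query. Since Theorem 1 holds for all $\beta$ simultaneously, the auditor can subtract a combination of queries that it has already certified, choosing the combination after seeing the table.

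**Algorithm 1 (CondBound).** At each step $t=1,\dots,k$:

1. Compute the seminorm $R_t$ from the first $t-1$ columns of the table.
2. Set
$$w_t=\min_{\beta\in\mathbb R^{t-1}}\Big\{\kappa_tR_t\Big(f_t-\sum_{j<t}\beta_jf_j\Big)+\eta_t+\sum_{j<t}|\beta_j|(w_j+\eta_t)\Big\}.$$
3. Output $J_t=\tilde{\mathrm E}[f_t]\pm w_t$.

**Computing the bound:** The variable $Y_t$ takes at most $(m+1)^t$ values. Dynamic programming over the rows counts the sign vectors that produce each value, and also those among them with $\sigma_i=1$. These counts give $\mathrm E[\sigma\mid Y_t]$, and hence the quadratic form $R_t^2$, in time $m^{O(t)}$. The minimization in step 2 is convex. An approximate minimizer also gives a valid interval.

**Stopping rule:** Given a tolerance $\epsilon$, halt without answering at the first step with $w_t>\epsilon$. The number of queries need not be known in advance, as long as it is at most $m$.

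**Theorem 2.** *CondBound is $\delta$-valid. In particular, with probability at least $1-\delta$, every answer given before the stopping rule halts is within $\epsilon$ of its true value.*

*Proof.* Work on the event of Theorem 1, and suppose $|\Delta(f_j)|\le w_j$ for all $j<t$. For any $\beta$, let $h=f_t-\sum_{j<t}\beta_jf_j$. Then
$$|\Delta(f_t)|\le|\Delta(h)|+\sum_{j<t}|\beta_j|w_j\le\kappa_tR_t(h)+\eta_t(1+\|\beta\|_1)+\sum_{j<t}|\beta_j|w_j .$$
Minimizing over $\beta$ gives $|\Delta(f_t)|\le w_t$. ∎

## V. The Power of CondBound

By (1), we always have $w_t=\tilde O(\sqrt{t/m})$. So CondBound is never worse than the worst-case bound by more than logarithmic factors. It can be much better because $Y_t$ carries little information, and so predicts only a few directions in $\mathbb R^m$ well.

**Lemma 5.** *Fix any first $t-1$ columns. Let $\xi\in\mathbb R^m$ have independent mean-zero entries, each supported in an interval of length one. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
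$$R_t(\xi)\le\frac{\sqrt{2t\ln(m+1)\ln(2/\gamma)}}{m}.$$

*Proof.* Let $\mu(Y_t)=\mathrm E[\sigma\mid Y_t]-(2r/m-1)\mathbf 1$. Then
$$m^2R_t(\xi)^2=\mathrm E_{Y_t}\big[\langle\mu(Y_t),\xi\rangle^2\big].$$

We first bound $\Gamma=\mathrm E\|\mu(Y_t)\|_2^2$. Fix a value of $Y_t$, with first coordinate $r$. Let $C$ be the set of sign vectors producing it, and let $\mu$ be the corresponding vector. Let $\nu$ be the product measure under which each sign is positive with probability $r/m$. Conditioned on $C$, this measure is uniform. Jensen's inequality and Hoeffding's lemma give
$$\nu(C)\,e^{\|\mu\|_2^2}\le\mathrm E_\nu\, e^{\langle\sigma-\mathrm E_\nu\sigma,\,\mu\rangle}\le e^{\|\mu\|_2^2/2}.$$
Thus $\|\mu\|_2^2\le2\ln(1/\nu(C))$.

Since $r$ is the mode of $\mathrm{Bin}(m,r/m)$, we have $\nu(C)\ge\Pr(C\mid r)/(m+1)$. Given $r$, the entropy of $Y_t$ is at most $(t-1)\ln(m+1)$. Averaging gives $\Gamma\le2t\ln(m+1)$.

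For a unit vector $v$ and an independent standard normal $G$, Hoeffding's lemma gives
$$\mathrm E\,e^{\langle v,\xi\rangle^2}=\mathrm E\,e^{\sqrt2\,G\langle v,\xi\rangle}\le\mathrm E\,e^{G^2/4}=\sqrt2 .$$
If $\Gamma=0$ there is nothing to prove. Otherwise, $m^2R_t(\xi)^2/\Gamma$ is a convex combination of terms $\langle v,\xi\rangle^2$ with $v$ a unit vector. Its exponential therefore has expectation at most $\sqrt2$, and Markov's inequality finishes the proof. ∎

**Workloads:** We consider two scenarios. The auditor is not told that either one holds.

- **Adaptive search with mutation.** Given the earlier columns, the entries of column $t$ are independent, with means
$$c_t+\sum_{j<t}\beta_{tj}f_j(x_i),\qquad\text{where }\sum_{j<t}|\beta_{tj}|\le\theta<1 .$$
The coefficients $c_t$ and $\beta_{tj}$ may depend on the earlier answers. For example, the analyst may take the best query so far and resample each of its values with probability $1-\theta$. The case $\theta=0$ includes screening independent features.

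- **Shared difficulty.** There is an unobserved function $p$ such that, given $p(x_1),\dots,p(x_m)$, all entries are independent and $f_t(x_i)$ has mean $p(x_i)+c_t$, for constants $c_t$. This models correlated classifiers that tend to err on the same examples.

**Theorem 3.** *In either scenario, with probability at least $1-\delta$, CondBound outputs*
$$w_t\le CL^3\Big(\frac1{\sqrt m}+\frac km\Big)\quad\text{for all }t\le k .$$
*The constant $C$ depends only on $\theta$ in the first scenario and is absolute in the second.*

*Proof.* Let $\xi_t$ be column $t$ minus its conditional mean. Apply Lemma 5 conditionally, with $\gamma=\delta/(2k)$. With probability at least $1-\delta/2$, all $t\le k$ satisfy $R_t(\xi_t)\le L\sqrt{2t}/m$, and hence
$$\kappa_tR_t(\xi_t)\le105\,kL^2/m.$$

In the first scenario, choose $\beta_j=\beta_{tj}$ in Algorithm 1. The residual is $\xi_t$ plus a constant, so
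$$w_t\le\theta\max_{j<t}w_j+105\,kL^2/m+2\eta_k .$$
By induction, $w_t\le(105\,kL^2/m+2\eta_k)/(1-\theta)$.

In the second scenario, $w_1=\eta_1$. For $t\ge2$ choose $\beta_j=1/(t-1)$. Up to a constant, the residual is $\xi_t-\zeta_t$, where $\zeta_t=\frac1{t-1}\sum_{j<t}\xi_j$.

By Hoeffding's inequality, all entries of every $\zeta_t$ are at most $\sqrt{L/(2(t-1))}$ in absolute value, except with probability $2mke^{-L}\le\delta/2$. Then (1) gives $\kappa_tR_t(\zeta_t)\le74L^{3/2}/\sqrt{m-1}$. Hence
$$w_t\le\frac1{t-1}\sum_{j<t}w_j+e_0,\qquad e_0=\frac{105\,kL^2}m+\frac{74L^{3/2}}{\sqrt{m-1}}+2\eta_k .$$
The running average of the $w_j$ increases by at most $e_0/t$ at step $t$. Therefore $w_t\le e_0(2+\ln k)$. ∎

It follows that, for $2CL^3/\sqrt m\le\epsilon\le1$ and $C\ge1$, the stopping rule answers the first $\lfloor\epsilon m/(2CL^3)\rfloor$ queries of these workloads with probability at least $1-\delta$.

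## VI. Comparison with Other Auditors

### A. Auditors with unlimited computation

A *non-adaptive workload* is a possibly random choice of $\mathcal D$ and $f_1,\dots,f_k$, made before the sample is drawn. Such a workload has error only $\tilde O(1/\sqrt m)$. An auditor may still have to report a wide interval, because an adaptive analyst could have produced the same table.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $3\le k\le m$, $\rho\in[0,1]$ and $\delta\le1/10$, there is a non-adaptive workload with*
$$\mathrm E[R_k(f_k)]\le\frac\rho{\sqrt m}+\frac{\sqrt k}m\tag{7}$$
*on which every $\delta$-valid auditor, with probability at least $1/2$, outputs an interval $J_k$ of length at least*
$$c\Big(\rho\sqrt{\frac km}+\frac km+\frac1{\sqrt m}\Big).\tag{8}$$

On every workload satisfying (7), the choice $\beta=0$ shows that the expected width of CondBound is at most $O(L)$ times (8). So the two bounds match up to this factor. Taking $\rho=1$ also shows that a rule that ignores the table can certify tolerance $\epsilon$ for only $O(\epsilon^2m)$ queries.

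*Proof.* We give one workload for each term and use the one whose term is largest. In all three, an observation includes an independent uniform variable $u\in[0,1]$.

*The term $1/\sqrt m$.* The first $k-1$ queries are zero, and $f_k=\mathbf 1\{u\le1/2\}$. Raising the threshold by $1/(10\sqrt m)$ changes the law of the table by less than $0.15$ in total variation, by Pinsker's inequality. So $J_k$ contains both means with probability at least $1-2\delta-0.15>1/2$.

*The term $k/m$.* The first $k-1$ queries are indicators of disjoint cells, each of probability $1/(10m)$ and independent of $u$. Again $f_k=\mathbf 1\{u\le1/2\}$.

Consider two adaptive analysts who change $f_k$ to $0$ and to $1$, respectively, on the cells found to be empty. Both produce exactly the same table as the original workload. Each cell is nonempty with probability at most $1/10$. By Markov's inequality, at least half of the cells are empty with probability at least $4/5$. In that case the two true means differ by at least $(k-1)/(20m)$. The interval contains both except with probability $2\delta$, and $4/5-2\delta>1/2$.

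*The term $\rho\sqrt{k/m}$.* Let $d=\lfloor(k-1)/2\rfloor\ge k/4$, and draw $p_1,\dots,p_d$ independently and uniformly from $[0,1]$. An observation is $(j,v,u)$, where $j$ is uniform in $[d]$ and $v\in\{-1,1\}$ is positive with probability $p_j$.

The first $k-1$ queries are the indicators of the $2d$ values of $(j,v)$, padded with a zero query if necessary. The last query is
$$f_k=\mathbf 1\{u\le(1+\rho s_jv)/2\},$$
where $s_1,\dots,s_d$ are independent uniform signs. Its true mean is $\frac12+\frac\rho{2d}\sum_js_j(2p_j-1)$.

We couple this workload with two adaptive ones. Draw the sample from its marginal law. Given the sample, the $p_j$ are independent, with continuous posterior laws determined by the first $2d$ answers. Let $q_j$ be the posterior quantile function of $p_j$. Draw independent uniform variables $\omega_j\in[0,1]$, and set
$$s_j=\mathrm{sign}(\omega_j-\tfrac12),\qquad p_j^+=q_j(\omega_j),\qquad p_j^-=q_j(1-\omega_j).$$
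The signs are uniform and independent of the sample, so the table has the same law as in the non-adaptive workload.

Each of $(p^+,\bar x)$ and $(p^-,\bar x)$ has the law of $(p,\bar x)$. Moreover,
$$s_j=\pm\,\mathrm{sign}\big(p_j^\pm-q_j(\tfrac12)\big),$$
which an analyst who knows the distribution can compute from the answers. Validity therefore applies under both $p^+$ and $p^-$. Except with probability $2\delta$, the interval contains both true means. Their difference is
$$\frac\rho d\sum_j|p_j^+-p_j^-|\ \ge\ \frac\rho d\sum_j\big|p_j^+-q_j(\tfrac12)\big|.\tag{9}$$

Suppose that $n$ observations have first coordinate $j$. This number is independent of $p_j$. The posterior median depends only on $n$ and on the number $i$ of those observations with $v=1$. Integrating over the uniform prior gives
$$\Pr\big(|p_j-q_j(\tfrac12)|\le z\mid n\big)\le2z\sum_{i=0}^n\max_{p}\binom nip^i(1-p)^{n-i}\le2z\Big(2+\sqrt{\frac{\pi n}2}\Big).$$
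The last step uses Stirling's bound $\sqrt{n/(2\pi i(n-i))}$ for the terms with $0<i<n$, together with $\sum_{0<i<n}(i(n-i))^{-1/2}\le\pi$.

Since $\mathrm E[n]=m/d\ge1$, the unconditional probability is at most $8z\sqrt{m/d}$. This equals $1/10$ for $z=\sqrt{d/m}/80$. By Markov's inequality, (9) is at least $\rho z/2$ with probability at least $4/5$. This proves the bound on the length.

*Verification of (7).* In all three workloads, the first $k-1$ queries partition the sample into at most $k$ cells. The variable $Y_k$ reveals exactly the number of positive signs in each cell. Hence $R_k(h)=R_k(\Pi h)$, where $\Pi$ averages within cells.

Given the cells and the queries, the last column has independent entries with means within $\rho/2$ of $1/2$. Its centered part $\xi$ satisfies $\mathrm E\|\Pi\xi\|_2^2\le k/4$. By (1),
$$\mathrm E[R_k(f_k)]\le\frac{\rho}{2\sqrt{m-1}}+\frac{\sqrt k}{2\sqrt{m(m-1)}},$$
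which implies (7). ∎

### B. Polynomial-time auditors

It is tempting to replace the conditional expectation in Definition 1 by a least-squares prediction, which is easy to compute. Under a standard assumption, no efficient substitute works.

**LWE assumption** [19]. Let $\chi$ be the discrete Gaussian of width $2\sqrt d$ on the integers, conditioned on $[-d,d]$. Let $q$ be a power of two, polynomially bounded in $d$. For a uniform secret $s\in\mathbb Z_q^d$, consider polynomially many independent pairs $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform and $e\sim\chi$. The assumption is that polynomial-size circuits distinguish these from uniform pairs with only negligible advantage.

We also use the following special case of a bound of Ehm [23]. If independent Bernoulli variables have means $p_1,\dots,p_m$ with average $1/2$, then their sum is within total variation distance
$$\frac4{m+1}\sum_i(p_i-\tfrac12)^2\tag{10}$$
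of $\mathrm{Bin}(m,1/2)$.

**Theorem 5.** *Assume LWE. Fix $\gamma>0$ and $\delta\le1/10$, and let $m^\gamma\le k\le m$. Consider any $\delta$-valid auditor that runs in time polynomial in $m$. For all sufficiently large $m$, on a table of independent fair bits, it outputs with probability at least $1/2$ an interval $J_k$ of length at least*
$$c\sqrt{\frac{k}{m\ln m}},$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $q$ be the least power of two that is at least $16m^3$, and let $d=\lfloor(k-1)/(2\log_2q)\rfloor$. Both $m$ and $q$ are polynomially bounded in $d$.

An observation is $x=(j,a,e,u)$, with independent components. Here $j\in[d]$, $a\in\mathbb Z_q^d$ and $u\in[0,1]$ are uniform, and $e\sim\chi^d$.

*The attack.* The analyst draws a uniform matrix $S\in\mathbb Z_q^{d\times d}$. Its first $2d\log_2q$ queries are the binary digits of
$$\big(a,\ Sa+e+4m^2\,\mathbf 1_j\big)\in\mathbb Z_q^{2d},$$
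where $\mathbf 1_j$ is the $j$-th unit vector. It pads these to $k-1$ queries using further independent fair bits of the observation.

The exact answers reveal the sum of these vectors over the sample. Using $S$, the analyst obtains $\sum_ie_i+4m^2N$ modulo $q$, where $N_j$ counts the observations with first component $j$. Each coordinate of $\sum_ie_i$ has absolute value at most $md\le m^2$, and $4m^3+m^2<q/2$. So rounding recovers $N$ exactly.

Let $z_j=1$ if $N_j\ge m/d$ and $z_j=-1$ otherwise, and let $\bar z=\frac1m\sum_jN_jz_j$. The last query is
$$f_k=\mathbf 1\{u\le\tfrac12+\tfrac14(z_j-\bar z)\}.$$
Its true mean is $\frac12-\frac G4$, where $G=\sum_j|N_j/m-1/d|$.

For large $m$, the variance $v=m(d-1)/d^2$ of $N_j$ is at least one. Its fourth central moment is then at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathrm E|N_j-m/d|\ge\sqrt v/2$, and so $\mathrm E[G]\ge\frac12\sqrt{(d-1)/m}$.

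Changing one observation changes $G$ by at most $2/m$. Since $d\to\infty$, McDiarmid's inequality gives $G\ge\frac13\sqrt{d/m}$ with probability $1-o(1)$.

Let $\mathcal E$ be the event that the left endpoint of $J_k$ is at most $\frac12-\frac1{12}\sqrt{d/m}$. By validity, $\mathcal E$ has probability at least $0.9-o(1)$ under this attack.

*Comparison with fair bits.* Replace the pairs $(a_i,Sa_i+e_i)$ by uniform pairs, and compute the last column directly from the $j_i$ and $u_i$. A distinguisher that is given the pairs can draw the $j_i$ and $u_i$ itself, build the table, and run the auditor. By LWE and a hybrid argument over the rows of $S$, the replacement changes $\Pr(\mathcal E)$ by $o(1)$.

After the replacement, the first $k-1$ columns are uniform and independent of the last. Given the $j_i$, the last column has independent entries with means $p_i=\frac12+\frac14(z_{j_i}-\bar z)$. These means average to $1/2$, and $\sum_i(p_i-\frac12)^2\le m/16$. By (10), the sum of the column is within distance $1/4$ of $\mathrm{Bin}(m,1/2)$. This remains true after averaging over the $j_i$.

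The last column is exchangeable, so it is uniform given its sum. The whole table is therefore within total variation distance $1/4$ of a table of independent fair bits. On that table, $\Pr(\mathcal E)\ge0.65-o(1)$.

A table of fair bits is also produced by non-adaptive queries with true mean $1/2$. So $J_k$ contains $1/2$ with probability at least $0.9$. Both events hold with probability at least $0.55-o(1)$, and then $J_k$ has length at least $\frac1{12}\sqrt{d/m}$. Since $d=\Theta(k/\ln m)$, the theorem follows. ∎

For example, take $k=\lfloor\sqrt m\rfloor$ and a table of fair bits. CondBound certifies error $\tilde O(m^{-1/2})$, which is the non-adaptive rate. Under LWE, every valid polynomial-time auditor needs $\tilde\Omega(m^{-1/4})$.

## VII. Conclusion

The proposal of [1], to control adaptive error from the values of the queries on the sample, can be carried out for exactly answered Boolean queries. The quantity to monitor is the part of each Rademacher correlation that the earlier correlations predict. Apart from sampling error and logarithmic factors, this quantity accounts for all overfitting beyond $k/m$, and no auditor can remove that term.

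Under LWE, the resulting guarantee is out of reach of polynomial-time auditors when $k\ge m^{\Omega(1)}$. Our attack relies on the arithmetic of exact counts. We leave open the least amount of perturbation of the answers that would allow an efficient auditor to attain the same widths.
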